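# The Limits of Consistency and Adaptiveness for Learning Algorithms That Broadcast Their Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*— The expanded dual expert algorithm (EDEA) of Young and Zhang learns a threshold on $M$ sections. It reports each observation to the sections whose output it implies, without saying where the observation was made. We ask how far any algorithm with this structure can improve on EDEA, which can make $M$ errors per deviation. If a deterministic algorithm of this kind makes at most $c\Delta+A$ errors on every time interval with $\Delta$ deviations, and $c\le M/2$, then $A=\Omega(M^2/c)$. A new multiscale expert algorithm matches this bound up to a constant factor when $c\ge 800\log^2M$. It also attains a constant $c$ with $A=O(M^{2+\epsilon})$, and $c=3+\epsilon$ with $A$ polynomial in $M$. For randomized algorithms that use only the reported outputs, the least $c$ tends to exactly 2 as $M$ grows.**

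## I. Introduction

A robot that reacts to people should ignore an occasional unusual movement, and it should follow a lasting change of habit. Young and Zhang [1] call these properties consistency and adaptiveness. Their expanded dual expert algorithm (EDEA) divides a hallway into $M$ sections and learns the side on which a person starting in each section prefers to pass. A pass on the left updates the starting section and all sections to its left, and a pass on the right is treated symmetrically. An updated section learns the output and whether an error occurred, but not where the person started. We call any algorithm with this flow of information a broadcast algorithm.

The error bound given for EDEA is $(M+1)\Delta+M$, where $\Delta$ counts the deviations from the person's preference. Unrestricted learners do much better. Weighted majority methods make $O(\Delta+\log M)$ errors on every time interval [3], [4], and the optimal bounds for expert advice are understood in detail [5]. These methods compare weights across the whole hallway, so they do not tell us whether the weakness of EDEA lies in its weights or in broadcasting itself.

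Later work measures the consistency and adaptiveness of particular algorithms with Markov chains [2]. The cost of limiting switches has been studied for learners that see all the data [6], [7]. The closest lower bound in spirit is that of Gore and Kalyanakrishnan [8], who rule out optimal bandit regret when an arm's index depends only on its own history and changes only when it is pulled. We know of no earlier lower bound for broadcast algorithms beyond those that hold for all learners.

This paper studies bounds of the form $c\Delta+A$ that hold on every time interval. The number $c$ is the cost of a deviation and serves as our measure of consistency. The number $A$ is the cost of recovering from drift and measures adaptiveness. For deterministic broadcast algorithms we show that the least possible $A$ is

$$\Theta(M^2/c)\qquad\text{for}\quad 800\log^2M\le c\le M/2 .$$

The lower bound also holds for smaller $c$. The factor $M+1$ in the bound of [1] can be replaced by a constant, but the additive term must then be at least quadratic in $M$, even without drift. Every exponent above 2 is attainable. The bounds extend to several parameters, a direction proposed in [1].

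The upper bounds come from the multiscale expert algorithm (MEA), which takes an unweighted vote among sliding windows of doubling lengths. Doubling time scales are standard in adaptive learning [9], [10], where they are combined according to their observed losses. A section cannot tell which reported observations were its own, so a different argument is needed. Two of our proofs use the fact that a sequence looks stationary at most scales, an idea found in [11], [12].

Section II defines the model and Section III proves the deterministic lower bounds. Section IV presents and analyzes MEA. Section V treats randomized selections, and Section VI concludes.

## II. Background

There are $M\ge3$ sections. They form a partially ordered set with a least and a greatest element, and the other $N=M-2$ sections are called *inner*. The *width* $w$ is the largest number of pairwise incomparable sections. The setting of [1] is the *line* $1<2<\dots<M$, where $w=1$. Several parameters give a grid. We write $\log$ for the base 2 logarithm.

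A *concept* gives each section a preferred output in $\{1,2\}$. The preference is nondecreasing in the order, and it is 1 at the least section and 2 at the greatest. In each iteration a section $n$ is presented, the algorithm makes a selection in $\{1,2\}$, and an output is observed. The iteration is an *error* if the output differs from the selection. It is a *deviation* from a concept if the output differs from the preference of $n$.

An output 1 at $n$ is sent to all sections $i\le n$, and an output 2 is sent to all $i\ge n$. The message consists of the output, called a *vote*, and a *flag* that says whether the iteration was an error. In a *broadcast algorithm*, the selection at a section is a function of the messages that the section has received. This function may differ between sections and may use unlimited memory. Algorithms are deterministic until Section V.

An algorithm has *guarantee* $(c,A)$ if, for every sequence of observations, every interval of iterations and every concept,

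$$\text{errors in the interval}\ \le\ c\Delta+A,$$

where $\Delta$ is the number of deviations in the interval. If the concept drifts $d$ times, the algorithm then makes at most $c\Delta+(d+1)A$ errors in total. An *initial guarantee* requires the inequality only for intervals that start at the first iteration, as in [1].

EDEA keeps weights $W_1^i,W_2^i$ in section $i$, initially $1/2$, and selects the output of larger weight. In each section that receives the message, the weight of the selection just made is halved after an error and increased otherwise. Once its tie-breaking coins are fixed, EDEA is a broadcast algorithm.

It matters that messages do not name their origin. A section that could recognize its own observations could repeat the last one, which gives guarantee $(2,M)$.

## III. Broadcast Algorithms

Let $C_1$ and $C_2$ be the concepts in which all inner sections prefer 1 and 2, respectively.

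### A. Performance Analysis

We first show that the factor of order $M$ in [1] reflects the actual behavior of EDEA.

*Proposition 3.1:* However its ties are broken, EDEA can be forced to make $M\Delta$ errors with $\Delta$ deviations. It has no guarantee $(c,A)$ on all intervals.

*Proof:* At section 1, present the output opposite to the selection until output 2 has occurred $\Delta$ times. This ends because each output 1 halves $W_2^1$. Now $W_1^n=2^{-\Delta-1}$ for all $n$.

For $n=1,\dots,M-1$ in turn, present output 1 at $n$ while $W_2^n>W_1^n$. By the end of its turn, $W_2^n$ has been halved at least $\Delta$ times, each time by an error at $n$ itself. This gives at least $\Delta+(M-1)\Delta$ errors with $\Delta$ deviations from $C_1$. The turns of the inner sections form an interval with $N\Delta$ errors and no deviation. ■

### B. Consistency Analysis

For the rest of this section, fix a broadcast algorithm with initial guarantee $(c,A)$, and let $\rho=c-1$.

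A *pulse* presents output 1 at the least section until that section selects 1, and then presents output 2 there. Each of these iterations is an error and only the last is a deviation, so the guarantee forces the pulse to end. Every inner section receives exactly one message from it, namely (2, error).

*Proposition 3.2:* $c\ge w+1$.

*Proof:* Take $w$ pairwise incomparable inner sections. For such a section $i$, form the infinite sequence of votes, all flagged as errors, in which each vote is opposite to the selection that $i$ makes after the earlier ones. Let $f_i(r)$ count the 1s before the $(r+1)$th 2, and let $g_i(r)$ count the 2s before the $(r+1)$th 1.

In a *round*, present output 1 at each of the $w$ sections until it selects 1. Play $r+1$ rounds separated by $r$ pulses. The sections are incomparable, so each receives a prefix of its own sequence. There are $r$ deviations from $C_1$ and at least $r+\sum_i f_i(r)$ errors. Hence $\sum_i f_i(r)\le\rho r+A$, and by symmetry the same holds for $g_i$.

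For $a,b\in\{1,\dots,K\}$, the $a$th 1 either precedes or follows the $b$th 2. Thus $\sum_{r=0}^{K-1}(f_i(r)+g_i(r))\ge K^2$. Summing over $i$ gives $wK^2\le\rho K^2+2AK$. Let $K\to\infty$. ■

### C. Adaptiveness Analysis

After any history, let $b_r$ be the number of inner sections that would select 2 after receiving $r$ further messages (2, error). Large values of $b_r$ can be exploited with deviations, and small values with drift.

*Claim 3.3:* Every history has the following continuations.

(i) For each $r\ge0$, one with $r$ deviations from $C_1$ and at least $r+b_r$ errors.

(ii) For each $K\ge1$, one with some number $B\le K$ of deviations from $C_2$ and at least $B+\sum_{r=0}^{K-1}(N-b_r)$ errors.

*Proof:* List the inner sections so that $i$ comes before $i'$ whenever $i<i'$.

For (i), apply $r$ pulses. Then go through the list and present output 1 once at each section that selects 2. Such a vote reaches no later section of the list, so this causes $b_r$ errors.

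For (ii), call an inner section *unfinished* if it has received fewer than $K$ messages in the continuation. Call it *open* if it is unfinished and currently selects 1. While an unfinished section exists, present output 2 at the last open section of the list, or apply a pulse if none is open.

Each step advances an unfinished section and each pulse advances all of them. The process therefore ends, with $B\le K$ pulses. All messages to inner sections are (2, error). An open section receives a message only when it is itself presented, because the vote of a presented section reaches only that section and later ones. Hence each inner section makes an error for every $r<K$ at which it selects 1. ■

*Proposition 3.4:* If the guarantee $(c,A)$ holds on all intervals, then

$$A\ \ge\ \frac{N^2}{2(c-1)}-\frac N2 .$$

In particular, $A\ge N^2/(4c)$ when $c\le M/2$.

*Proof:* Define the *excess* of a history as its number of errors minus $c$ times its number of deviations from $C_1$. The excess is at most $A$. Choose a history whose excess is within $\eta>0$ of the supremum. Claim 3.3(i) gives $b_r\le\rho r+\eta$ for every $r$.

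Apply the guarantee to the interval formed by the continuation in Claim 3.3(ii), with concept $C_2$. This gives

$$A\ge\sum_{r=0}^{K-1}(N-\rho r-\eta)-\rho K=\sum_{r=1}^{K}(N-\rho r)-\eta K .$$

Let $\eta\to0$ and choose the best $K$ to get $A\ge\sum_{r\ge1}\max\{N-\rho r,0\}$. The summand is convex in $r$. By the trapezoid rule, this sum plus $N/2$ is at least the integral $N^2/(2\rho)$. Finally, $c\le M/2$ means $\rho\le N/2$. ■

A quadratic term is needed for constant $c$ even when there is no drift.

*Proposition 3.5:* An initial guarantee $(c,A)$ with $c-1\le N/4$ satisfies $A\ge N^2/\big(288(c-1)^2\big)$.

*Proof:* We have $\rho\ge1$ by Proposition 3.2. Let $K=\lfloor N/(4\rho)\rfloor$, so that $K\ge\max\{1,N/(8\rho)\}$. Starting from the empty history, apply Claim 3.3(i) as long as some $r<K$ has $b_r\ge N/2$. Each application raises the excess by at least $N/2-\rho K\ge N/4$, so there are at most $4A/N$ applications.

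Each application contains $r+b_r\le2N$ deviations from $C_2$, and all of them are errors. The history thus has at most $8A$ such deviations. At its end, $b_r<N/2$ for all $r<K$. Append the continuation of Claim 3.3(ii) and use the initial guarantee with $C_2$:

$$NK/2\ \le\ \rho(8A+K)+A\ \le\ 9\rho A+NK/4 .$$

Hence $A\ge NK/(36\rho)\ge N^2/(288\rho^2)$. ■

## IV. Multiscale Expert Algorithm

MEA is shown in Algorithm 1. It has one integer parameter $k\ge1$ and does not use the flags. Any $2^k$ consecutive equal votes determine the selection of a section. On the other hand, an output with fewer than $2^k$ stored votes is never selected.

**Algorithm 1** Multiscale Expert Algorithm

1: Give each section a buffer of $2^{2k+1}-1$ arbitrary votes
2: **for** each iteration, with presented section $n$ **do**
3: &emsp;For $j=0,\dots,2k$, expert $j$ recommends the majority of the last $2^{j+1}-1$ votes of $n$
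4: &emsp;Let $W_y$ be the number of experts that recommend $y$
5: &emsp;Select $\operatorname{argmax}_y W_y$ and observe the output
6: &emsp;If it is 1, append 1 to the buffers of all $i\le n$; otherwise append 2 to those of all $i\ge n$
7: &emsp;Drop the oldest vote of each changed buffer
8: **end for**

The reason for using many windows is as follows. A sweep like that of Claim 3.3(i) fools one window length in many sections at once. To do so, it must tie the location of the errors to their timing at that scale. A location carries at most $\log M$ bits, so only about $\log M$ scales can be fooled in this way.

### A. Performance Analysis

Fix an interval and a concept. By Dilworth's theorem [13], the sections can be partitioned into $w$ chains. In one chain, number the sections that prefer 1 as $1,\dots,m$ from the bottom, where $m<M$. A *miss* is an iteration at one of these sections with output 1 and selection 2.

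We record the interval as a word $z$. In order of time, write the letter $i$ for each miss at section $i$, and write 0 for each deviation with output 2, wherever it occurs. Let $E$ be the number of misses and $D$ the number of zeros.

Every error is a deviation, a miss in some chain, or the mirror image of a miss with the two outputs exchanged. Mirror images obey the same bounds, and the values of $D$ in the two cases add up to $\Delta$. It is therefore enough to bound $E$ in terms of $D$ and sum over chains.

The miss at position $t$ *wins* scale $j\in\{0,\dots,2k\}$ if some stretch of $z$ that ends just before $t$ contains fewer than $2^j$ zeros and at least $2^j$ letters $\ge z_t$. Otherwise it *loses* scale $j$.

*Claim 4.1:* If a miss wins scale $j$, then expert $j$ recommends 1 in that iteration. Hence every miss loses at least $k+1$ scales.

*Proof:* Each letter $\ge z_t$ sends a vote 1 to section $z_t$. Each vote 2 received by that section comes from a section at or below it, which prefers 1, and so is recorded as a zero. Since the start of the stretch, the section has thus received at least $2^j$ votes 1 and fewer than $2^j$ votes 2. Its last $2^{j+1}-1$ votes either contain all these votes or are contained in them. In both cases their majority is 1. ■

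Let $L_j$ be the number of misses that lose scale $j$. Then

$$(k+1)E\le\sum_{j=0}^{2k}L_j. \tag{1}$$

Fix an integer $s\ge1$. Append zeros to $z$ until its length $T$ is a multiple of $4^{k+s}$. It now has $D'=T-E\le D+4^{k+s}$ zeros. For $0\le l\le 2k+2s$, cut $z$ into consecutive *cells of level* $l$, each of length $2^l$.

Let $H_l$ be the entropy in bits of the letter at a uniformly random position, conditional on its cell of level $l$. Then $0=H_0\le H_1\le\dots\le\log(m+1)$. For $l<l'$, each cell of level $l'$ has a mutual information between its letter and its subcell of level $l$. The average of these quantities is $H_{l'}-H_l$. We use standard facts about entropy from [14].

*Claim 4.2:* $L_j\le 2^sD'+\dfrac Ts\,(H_{j+s}-H_j+3)$.

*Proof:* Call the cells of level $j+s$ *blocks*. The blocks with at least $2^j$ zeros have total length at most $2^sD'$.

Consider any other block, and number its cells of level $j$ from 1 to $2^s$. For $i\ge1$, let $\phi(i)$ be the first $a$ such that cells $1,\dots,a$ contain at least $2^j$ letters $\ge i$. Put $\phi(i)=2^s$ if there is no such $a$. A miss $t$ in cell $a_t$ that loses scale $j$ has $a_t\le\phi(z_t)$, since otherwise the stretch from the start of the block would win.

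For each $a$, fewer than $2^j$ misses satisfy $a_t\le a<\phi(z_t)$. This follows by applying the definition of $\phi$ to the smallest of their letters. Summing over $a$, the offsets $\phi(z_t)-a_t$ of the losing misses add up to at most $2^{j+s}$, the length of the block.

Let $y$ be the fraction of the block occupied by losing misses. Given the letter at a position, encode its cell as follows. One bit says whether the position is a losing miss. If so, the offset follows in unary, using one bit more than its value. If not, the cell number follows in $s$ bits. This prefix code has average length at most

$$1+(y+1)+(1-y)s\le s+3-ys .$$

This bounds the entropy of the cell given the letter, so the mutual information in the block is at least $ys-3$. Summing over blocks proves the claim. ■

*Proposition 4.3:* For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ such that MEA, with a suitable $k$, has guarantee

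$$\big(C_\epsilon w,\ C_\epsilon w\,(M/w)^{2+\epsilon}\big).$$

On the line it makes at most $C_\epsilon(\Delta+M^{2+\epsilon})$ errors in every interval.

*Proof:* Cut the $w$ chains into at most $2w$ chains, each with at most $\ell=\lceil M/w\rceil$ sections. For each of them, $\sum_j(H_{j+s}-H_j)\le s\log(\ell+1)$. By (1) and Claim 4.2,

$$E\le 2^{s+1}D'+T\left(\frac{\log(\ell+1)}{k+1}+\frac6s\right).$$

Take $k=\lceil(1+\epsilon/2)\log(\ell+1)\rceil$ and $s=\lceil36/\epsilon\rceil$. The last factor is then at most $1-\epsilon/3+\epsilon/6$. Since $T=E+D'$, we get $E\le(6/\epsilon)(2^{s+1}+1)D'$. Finally, $D'\le D+4^{s+1}(3M/w)^{2+\epsilon}$. Sum over the chains and their mirror images. ■

By Proposition 3.5, the exponent on the line cannot be reduced below 2.

### B. Consistency Analysis

With more scales, the cost of a deviation comes within a factor of two of the bound in Proposition 3.2. Write $q=2^s$.

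*Claim 4.4:* For $s\le j\le2k$,

$$L_j\le D'+8T/q+q^5\,T\,(H_{j+2s}-H_{j-s}).$$

*Proof:* Now let the blocks be the cells of level $j+2s$. Each consists of $q^3$ cells of level $j-s$. Let $\pi$ be the distribution of letters in a block. Call the block *uneven* if the distribution in one of its cells is more than $1/q$ from $\pi$ in total variation.

The mutual information in a block is the average relative entropy of its cell distributions from $\pi$. By Pinsker's inequality, it is at least $q^{-5}$ in an uneven block. The uneven blocks therefore have total length at most $q^5T(H_{j+2s}-H_{j-s})$.

In any other block, set aside the first $q2^j$ positions, which are a fraction $1/q$ of it. Let $t$ be a later miss that loses scale $j$. Take the shortest stretch ending just before $t$ that contains $2^j$ zeros or has length $q2^j$.

This stretch has fewer than $2^j$ letters $\ge z_t$. Otherwise it would win scale $j$, after removal of a leading zero if needed. In either stopping case, the frequency of letters $\ge z_t$ in the stretch is therefore at most the frequency of zeros plus $1/q$.

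The stretch has length at least $2^j$, and all but $2\cdot2^j/q$ of its positions lie in whole cells. Its distribution is thus within $3/q$ of $\pi$. It follows that

$$\pi(\{i:i\ge z_t\})\le\pi(0)+7/q .$$

Apply this to the smallest letter among these misses. Together they occupy at most a fraction $\pi(0)+7/q$ of the block. Add the positions set aside and sum over blocks. ■

Let $F=\sum_jL_j/(2k+1)$. Use $L_j\le T$ for $j<s$ and Claim 4.4 for the other scales. The entropy differences add up to at most $3s\log M$, so

$$F\le D'+\eta T,\qquad \eta=\frac8q+\frac{4sq^5\log M}{2k+1}. \tag{2}$$

We can make $\eta$ smaller than any given constant by taking $s$ constant and $k=O(\log M)$. The padding $4^{k+s}$ is then polynomial in $M$.

*Proposition 4.5:* For each $\epsilon>0$ there is a constant $\beta_\epsilon$ such that MEA, with a suitable $k$, has guarantee $\big(1+(2+\epsilon)w,\ M^{\beta_\epsilon}\big)$. On the line this gives $c=3+\epsilon$.

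*Proof:* By (1) and (2), $E\le2F\le2D'+2\eta(E+D')$. For small enough $\eta$ this gives $E\le(2+\epsilon)D'$. Sum over the $w$ chains and their mirror images, and add the $\Delta$ deviations. ■

### C. Adaptiveness Analysis

To match Proposition 3.4 up to a constant factor, we count misses directly. We return to the word without padding. Let $x_t$ be the number of zeros before position $t$, and put $g=128k$.

Consider the intervals $I=\{a2^l,\dots,(a+1)2^l-1\}$ contained in $\{0,\dots,D-1\}$, where $a$ is an integer and $0\le l\le2k$. A miss $t$ is *light* if, for some such $I$ containing $x_t$, fewer than $g|I|$ misses $u$ have $x_u\in I$ and $z_u\ge z_t$.

*Claim 4.6:* There are at most $384k^2D$ light misses.

*Proof:* Among the misses made light by one interval $I$, take one with the smallest letter. Its condition shows that there are fewer than $g|I|$ of them. The intervals of one length are disjoint, so the total is at most $(2k+1)gD\le384k^2D$. ■

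Fix a letter, and let $X$ be the ordered set of misses with that letter that are not light. Put a dummy element with $x=-4^k$ at the front of $X$.

*Claim 4.7:* Let $u<t$ in $X$ with $d=x_t-x_u\ge1$. Then $t$ wins every scale $j$ with $2d\le2^j\le gd/2$.

*Proof:* If such a scale exists then $d<4^k$, so $u$ is not the dummy. Take the interval $I$ containing $x_u$ with $d/2<|I|\le d$. All its elements are smaller than $x_t\le D$. Since $u$ is not light, at least $g|I|>gd/2\ge2^j$ misses have their value of $x$ in $I$ and their letter at least $z_t$. The stretch from the first of them to just before $t$ contains them all, and it has fewer than $2d\le2^j$ zeros. ■

A *run* is a set $Y$ of consecutive elements of $X$. Its *spread* is the difference between its largest and smallest values of $x$. If $y$ is its first element and $t\in Y$, let $\lambda_Y(t)$ count the scales $j$ that $t$ loses and that satisfy $2^j<2(x_t-x_y)$. In particular, $\lambda_Y(y)=0$.

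*Claim 4.8:* For every integer $\lambda\ge1$, a run $Y$ of spread $S$ has at most $16S2^{-\lambda}$ elements with $\lambda_Y(t)\ge\lambda$.

*Proof:* We use induction on $|Y|$. A single element needs no argument. Let $\lambda_Y(t)\ge\lambda$, and let $j$ be the largest scale counted. Let $v$ be the first element of $Y$ with $2(x_t-x_v)\le2^j$. Then $y<v\le t$, so $v$ has a predecessor $u$ in $Y$. Put $d=x_t-x_v$ and $G=x_v-x_u$.

By Claim 4.7, every scale $j'$ lost by $t$ is either *short*, meaning $2^{j'}<2d$, or *long*, meaning $2^{j'}>gd/2$. This is also true when $d=0$. The scale $j$ is long, so $d<2^j/4$. Since $G+d>2^j/2$, we obtain $2^j<4G$.

Assign $t$ to the pair $(u,v)$. The values of $G$ over all consecutive pairs add up to $S$. It is therefore enough to show that a pair is assigned at most $16G2^{-\lambda}$ elements.

First suppose that $t$ loses no short scale. Its smallest lost scale $j'$ satisfies

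$$d<2^{j'}\le2^{j-\lambda+1}<8G2^{-\lambda}.$$

The stretch from $v$ to just before $t$ has $d$ zeros and does not win scale $j'$. It thus contains fewer than $2^{j'}$ elements of $X$, so $t$ is among the first $2^{j'}$ elements from $v$ onward. At most $8G2^{-\lambda}$ elements are assigned to the pair in this way.

Now suppose that $t$ loses a short scale. Then $2^l\le d<2^{l+1}$ for some $l\in\{0,\dots,2k-1\}$. Let $\sigma$ be the number of integers $j'$ with $g2^{l-1}<2^{j'}<4G$. These include $j$ and every other long scale counted by $\lambda_Y(t)$, and

$$2^\sigma<\frac{16G}{g2^l}.$$

Let $Y'$ consist of the elements of $Y$ from $v$ onward with $x<x_v+2^{l+1}$. This is a smaller run that contains $t$, and $\lambda_{Y'}(t)\ge\max\{1,\lambda-\sigma\}$. Both $Y'$ and $\sigma$ depend only on the pair and on $l$. By induction, the number of such $t$ for this $l$ is at most

$$16\cdot2^{l+1}\cdot2^{\sigma-\lambda}\le\frac{512}{g}\,G2^{-\lambda}.$$

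The $2k$ values of $l$ together contribute at most $8G2^{-\lambda}$. ■

*Proposition 4.9:* For every $k\ge1$, MEA has guarantee

$$\big(1+384wk^2+8M2^{-k},\ \ 8M2^k\big).$$

Consequently, for $800w\log^2M\le c\le M/2$, the optimal $A$ among deterministic broadcast algorithms satisfies

$$\frac{(M-2)^2}{4c}\ \le\ A\ \le\ \frac{256M^2}{c}.$$

*Proof:* Because of the dummy, $\lambda_X(t)$ counts all scales lost by a miss $t\in X$. It is therefore at least $k+1$. The spread of $X$ is at most $D+4^k$, so Claim 4.8 shows that $X$ contains at most $8D2^{-k}+8\cdot2^k$ misses. Summing over the $m$ letters and adding the light misses gives

$$E\le(384k^2+8m2^{-k})D+8m2^k .$$

Over the $w$ chains and their mirror images, the values of $m$ add up to $M$. This proves the guarantee.

Given $c$, take $k=\lceil\log(16M/c)\rceil$, so that $1\le k\le\log M$. Then $1+384wk^2\le c/2$ and $8M2^{-k}\le c/2$, while $8M2^k\le256M^2/c$. The lower bound is Proposition 3.4. ■

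## V. Randomized Selections

A *randomized vote algorithm* is a broadcast algorithm that ignores the flags and may use random bits independent of the observations. Its guarantees bound the expected number of errors on every sequence fixed in advance. Unrestricted randomized learners achieve any $c>1$ [3], [4]. For randomized vote algorithms on a long line, the limit is 2.

### A. Consistency Analysis

*Proposition 5.1:* For each $\epsilon>0$ there are a constant $\beta_\epsilon$ and a randomized vote algorithm with guarantee $\big(1+(1+\epsilon)w,\ M^{\beta_\epsilon}\big)$.

*Proof:* Fix a small $\delta>0$, and let $f=W_2/(2k+1)$. Change line 5 of MEA to select 2 with probability $(f-\delta)/(1-2\delta)$, clipped to $[0,1]$. This rule treats the two outputs symmetrically.

Form the word $z$ as before, but write the letter $i$ for every iteration at section $i$ with output 1 and $f>\delta$. The first assertion of Claim 4.1 still holds, so each such letter loses at least a fraction $f$ of the scales. Hence $E\le F/\delta$, and the expected number of actual misses is at most $F/(1-2\delta)$.

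Inequality (2) holds for any word. With $\eta\le\delta^2$ it gives $F\le(1+\delta^2)D'/(1-\delta)$. Choose $\delta$ small enough and sum over chains as in Proposition 4.5. ■

*Proposition 5.2:* On the line, a randomized vote algorithm with initial guarantee $(c,A)$ has $c\ge2-1/N$.

*Proof:* Let $h=\lceil N/2\rceil$. Give $2h-1$ inner sections, in increasing order, the values

$$(o_1,\dots,o_{2h-1})=\Big(\tfrac h1,\tfrac h2,\dots,\tfrac hh,\tfrac{h-1}h,\dots,\tfrac1h\Big).$$

With the conventions $o_{2h}=0$ and $1/o_0=0$, all differences $o_i-o_{i+1}$ and $1/o_i-1/o_{i-1}$ are at least $1/h$.

We generate observations by independent Poisson processes in two environments. In the first, each output occurs at rate 1 at the least section, and output 1 occurs at rate $o_i-o_{i+1}$ at the $i$th chosen section. In the second, each output occurs at rate 1 at the greatest section, and output 2 occurs at rate $1/o_i-1/o_{i-1}$ at the $i$th chosen section.

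Deviations from $C_1$ in the first environment, and from $C_2$ in the second, have rate 1. Errors at the extreme section also have rate 1. In both environments the $i$th chosen section receives independent votes with odds $o_i$ in favor of 1. Only the rate differs, being $v_i=1+o_i$ in the first and $v_i'=1+1/o_i$ in the second.

Stop at an independent exponential time of rate $\theta$. When the votes have rate $v$, the probability that the section selects 2 at that time is a function $p_i(\theta/v)\in[0,1]$. The same function applies in both environments. Averaging the guarantee over the observations and multiplying by $\theta$ gives

$$1+\frac1h\sum_ip_i(\theta/v_i)\le c+\theta A,\qquad 1+\frac1h\sum_i\big(1-p_i(\theta/v_i')\big)\le c+\theta A .$$

Add these inequalities and average over $\ln\theta\in[-2B,-B]$. The averages of $p_i(\theta/v_i)$ and $p_i(\theta/v_i')$ differ by at most $|\ln(v_i/v_i')|/B$. Letting $B\to\infty$ gives $2+(2h-1)/h\le2c$, so $c\ge2-1/(2h)\ge2-1/N$. ■

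### B. Adaptiveness Analysis

Randomized vote algorithms face the same tradeoff as deterministic ones.

*Proposition 5.3:* A randomized vote algorithm with guarantee $(c,A)$ has $cA\ge N^2/2$.

*Proof:* Let $b_r$ be the expected number of inner sections that select 2 after $r$ further votes 2. Present output 2 at the least section $r$ times, and then output 1 once at each inner section, in the order used in Claim 3.3. This has $r$ deviations from $C_1$ and at least $b_r$ expected errors. A history whose expected excess is within $\eta$ of the supremum therefore has $b_r\le cr+\eta$ for all $r$.

After that history, present output 2 exactly $K$ times at each inner section, in reverse order. This interval has no deviation from $C_2$ and has $\sum_{r=0}^{K-1}(N-b_r)$ expected errors. Letting $\eta\to0$ and choosing the best $K$ gives $A\ge\sum_{r\ge0}\max\{N-cr,0\}\ge N^2/(2c)$. ■

## VI. Conclusions

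The $M$ errors per deviation of EDEA come from its weights. A vote across time scales reduces them to $3+\epsilon$ with the same flow of information. The tradeoff between consistency and adaptiveness, however, belongs to broadcasting itself. For deterministic algorithms on the line with $c\le M/2$, the cost of a deviation times the cost of recovery is $\Omega(M^2)$, and MEA attains this order once $c\ge800\log^2M$.

Two gaps remain on the line. The least deterministic $c$ lies between 2 and 3. We also do not know whether a constant $c$ allows $A=O(M^2)$ in place of $O(M^{2+\epsilon})$. The results concern the worst case and their constants are large, so the value of MEA on a physical robot remains to be tested.
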